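\documentclass[10pt,twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\intC}{\operatorname{int}(\mathcal{C})}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{\bf A short proof that funnel feedback satisfies the control
barrier function condition for systems of relative degree one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) certify an input as safe by means of an
inequality that involves the plant model. Lanza, K\"ohler, Dennst\"adt,
Berger and Worthmann showed that a model-free family of funnel feedbacks
satisfies this inequality, with a linear rate, at all points inside the
funnel at which the internal state obeys a given bound. Their result
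concerns systems of relative degree one with a positive definite input
matrix.

We give a simpler proof of their theorem. The logarithmic derivative of
the barrier is a quadratic expression in the feedback, and the claim
follows by completing the square. As in the original, the reference, its
derivative, the funnel radius and the logarithmic derivative of the
radius are assumed bounded, but the radius no longer needs a positive
lower bound. If the internal dynamics are bounded-input bounded-state
stable and the initial error lies inside the funnel, the same identity
also yields global solutions, safety and a bounded input. An example
shows that the rate obtained can be attained.
\end{abstract}

\section{Introduction}\label{sec:intro}
Keeping the output of a nonlinear system close to a reference is a basic
safety requirement, and often it has to be met without a reliable model.
Control barrier functions express such a requirement as an inequality for
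the input, but the coefficients of that inequality depend on the model.
Funnel control needs no model and instead increases its gain near the
boundary of the admissible region. The main theorem of Lanza et
al.~\cite[Thm.~1]{Lanza25} links the two methods: certain funnel
feedbacks satisfy the barrier inequality of the unknown plant. This note
gives a simpler proof of that theorem.

\subsubsection*{Related work}
\emph{Control barrier functions (CBFs)} go back to~\cite{Wieland07}; see
\cite{Ames19} for a survey. A standard way to make a CBF-based controller
robust is to add a multiple of the barrier gradient and to absorb the
disturbance by completing a square. This is the nonlinear damping
technique of Lyapunov design~\cite{KKK95}. It was applied to
input-to-state safety in~\cite{Kolathaya19}, and with a gain depending on
the barrier value in~\cite{Alan22}. Our proof uses the same device. In
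\cite{Wang25}, disturbances of unknown size are dominated by a term that
grows like the reciprocal of the barrier.

\emph{Funnel control} originates in~\cite{IRS02}, and prescribed
performance control is a related method~\cite{Bechlioulis08}. Their
connections with reciprocal and zeroing CBFs are studied
in~\cite{Namerikawa24} and~\cite{Verginis23}, respectively. Funnels whose
radius tends to zero are treated in~\cite{LeeTrenn19,BIR21}.

We know of two proofs that funnel feedbacks are CBF-based controls in the
sense considered here. One is the original proof in~\cite{Lanza25}. The
other, in~\cite[Thm.~11]{Lanza26}, treats arbitrary relative degree on
compact subsets of the domain. Both first bound the derivative of the
barrier $b$ from below by a function $a/b-M$, and then construct a tangent
to this convex function through the origin.

\subsubsection*{Contribution}
In Section~\ref{sec:main} we prove \cite[Thm.~1]{Lanza25} in full by
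computing $\dot b/b$ exactly and minimizing a quadratic polynomial. The
intermediate bound $a/b-M$, the tangent construction and the positive
lower bound on the funnel radius are not needed. For completeness, we
also reprove the two accompanying results, \cite[Prop.~2 and
Cor.~1]{Lanza25}. The system class is that of~\cite{Lanza25}, so the
relative degree is one throughout. The only outside result that we use is
Carath\'eodory's existence theorem, and it enters only in the closed-loop
corollary.

\medskip\noindent\textbf{Nomenclature.}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum norm. We
write $L_Fb=(\partial b/\partial x)F$ for Lie derivatives. The class
$\mathcal K_\infty^e$ consists of the increasing homeomorphisms of $\R$
that fix $0$.

\section{System class and control objective}
We work in the setting of~\cite{Lanza25}, with a larger class of funnels.

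\textbf{System class.}
The plant is
\begin{equation}\label{eq:sys}
 \dot x=F(x)+G(x)u,\qquad y=H(x),
\end{equation}
with state $x\in\R^n$, input and output $u,y\in\R^m$, and $n\ge m$. The
maps $F,G$ are of class $C^1$ and $H$ is of class $C^2$. None of them is
known to the controller.

\begin{ass}\label{ass}
System~\eqref{eq:sys} has the following properties.
\begin{enumerate}
\item[a)] $\langle v,(L_GH)(x)v\rangle>0$ for all $x\in\R^n$ and all
$v\in\R^m\setminus\{0\}$.
\item[b)] A diffeomorphism $T:\R^n\to\R^n$, $x\mapsto(y,\eta)$,
transforms~\eqref{eq:sys} into
\begin{equation}\label{eq:nf}
 \dot y=f(y,\eta)+g(y,\eta)u,\qquad \dot\eta=q(y,\eta),
\end{equation}
where $f=(L_FH)\circ T^{-1}$ and $g=(L_GH)\circ T^{-1}$.
\item[c)] For each $c_0>0$ there is $\bar q>0$ such that, whenever
$\zeta\in L^\infty(\R_{\ge0};\R^m)$ and
$\|\eta^0\|+\|\zeta\|_\infty\le c_0$, the problem
$\dot\eta=q(\zeta,\eta)$, $\eta(0)=\eta^0$, has a unique maximal solution,
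and this solution is global with $\|\eta\|_\infty\le\bar q$.
\end{enumerate}
\end{ass}
In particular, $f$ and $g$ are continuous. The matrix $g$ need not be
symmetric. Solutions are locally absolutely continuous functions on an
interval $[0,\omega)$ that satisfy the equation almost everywhere. They
are \emph{maximal} if they have no proper extension, and \emph{global} if
$\omega=\infty$.

\textbf{Control objective.}
Fix a reference $y_r\in C^1(\R_{\ge0};\R^m)$ and a funnel radius
$\psi\in C^1(\R_{\ge0};\R)$ such that, for some $c\ge0$,
\begin{equation}\label{eq:data}
\begin{gathered}
 y_r,\ \dot y_r,\ \psi\ \text{are bounded},\\
 \psi(t)>0\ \text{and}\ |\dot\psi(t)|\le c\,\psi(t)
 \ \text{for all } t\ge0.
\end{gathered}
\end{equation}
In~\cite{Lanza25} it is assumed in addition that $\inf\psi>0$. Put
$e:=y-y_r(t)$ and $\bar\psi:=\|\psi\|_\infty$. The pair $(t,y(t))$ is to
remain in the safe set $\mathcal C:=\{(t,y)\mid\|e\|\le\psi(t)\}$. We
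write $\intC:=\{(t,y)\mid\|e\|<\psi(t)\}$.

\section{Main results}\label{sec:main}
After recalling the barrier condition, we prove that the funnel defines a
CBF, that the funnel feedbacks are CBF-based controls, and that the closed
loop is safe. The proof of Theorem~\ref{thm} is independent of the other
two.

\subsection{Control barrier functions}
For $b\in C^1(\R_{\ge0}\times\R^n;\R)$ we abbreviate
\[
 \dot b(t,x,u):=\partial_tb(t,x)+(L_Fb)(t,x)+(L_Gb)(t,x)u .
\]
The next definition is \cite[Def.~1]{Lanza25} with input set $\R^m$ and
domain $\R_{\ge0}\times\R^n$.
\begin{defn}
The function $b$ is a \emph{CBF} for~\eqref{eq:sys} with rate
$\alpha\in\mathcal K^e_\infty$ if
$\sup_{u\in\R^m}\dot b(t,x,u)>-\alpha(b(t,x))$ for all $(t,x)$. The set
$K_{\rm CBF}(t,x,\alpha)$ of \emph{CBF-based controls} consists of all
$u\in\R^m$ with
\[
 \dot b(t,x,u)\ge-\alpha(b(t,x)).
\]
\end{defn}

\subsection{Main result}
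From now on, $b$ is the barrier of~\cite{Lanza25},
\begin{equation}\label{eq:b}
 b:=\tfrac12\bigl(\psi(t)^2-\|e\|^2\bigr),
\end{equation}
viewed as a function of $(t,y)$ or, through $y=H(x)$, of $(t,x)$.
Omitting arguments, the chain rule gives
\begin{equation}\label{eq:chain}
 \dot b=\psi\dot\psi-\langle e,\,f-\dot y_r+gu\rangle .
\end{equation}

\begin{prop}\label{prop}
Under Assumption~\ref{ass} and~\eqref{eq:data}, $b$ is a CBF with rate
$\alpha(s)=\lambda s$ for every $\lambda>2c$.
\end{prop}
\begin{proof}
If $e\ne0$, then $\dot b\to\infty$ along $u=-se$, $s\to\infty$, because
$\langle e,ge\rangle>0$. If $e=0$, then $b=\psi^2/2>0$ and
$\dot b=\psi\dot\psi\ge-2cb>-\lambda b$.
\end{proof}

Fix gains $0<\underline k\le\bar k$. On $\intC$, where $b>0$, the
model-free controls of~\cite{Lanza25} are
\begin{equation}\label{eq:U}
 \mathcal U(t,y):=\{kz\mid k\in[\underline k,\bar k]\},\quad
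 z:=\frac{\nabla_yb}{b}=-\frac eb .
\end{equation}

\begin{thm}\label{thm}
Let Assumption~\ref{ass} and~\eqref{eq:data} hold, and let $\bar q>0$.
Then there is a linear $\alpha\in\mathcal K_\infty^e$ such that
\[
 \mathcal U(t,y)\subseteq K_{\rm CBF}(t,x,\alpha)
\]
whenever $(y,\eta)=T(x)$, $(t,y)\in\intC$ and $\|\eta\|\le\bar q$.
\end{thm}
\begin{proof}
Put $\sigma:=\dot\psi/\psi$ and $w:=f-\dot y_r-\sigma e$. At the points in
question, $(y,\eta)$ lies in a fixed compact set and $\sigma,e,\dot y_r$
are bounded. Since $f,g$ are continuous and $g$ is positive definite,
there are constants $W,\gamma>0$ with
\begin{equation}\label{eq:const}
 \|w\|\le W,\qquad
 \underline k\langle v,gv\rangle\ge\gamma\|v\|^2\quad(v\in\R^m).
\end{equation}
Inserting $\psi\dot\psi=\sigma(2b+\|e\|^2)$ into~\eqref{eq:chain} gives
$\dot b=2\sigma b-\langle e,w+gu\rangle$. As $e=-bz$, every
$u=kz\in\mathcal U(t,y)$ satisfies
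\begin{align}
 \dot b/b&=2\sigma+\langle z,\,w+kgz\rangle\label{eq:id}\\
 &\ge-2c-W\|z\|+\gamma\|z\|^2\ \ge\ -2c-\frac{W^2}{4\gamma}.\notag
\end{align}
So the claim holds with
$\alpha(s)=\bigl(2c+\frac{W^2}{4\gamma}\bigr)s$.
\end{proof}

The slope of this $\alpha$ exceeds $2c$, so the same $\alpha$ also serves
in Proposition~\ref{prop}. For explicit constants, let $\mathcal B$ be the
set of $(y,\eta)$ with $\|y\|\le\bar\psi+\|y_r\|_\infty$ and
$\|\eta\|\le\bar q$. Then \eqref{eq:const} holds for
\begin{equation}\label{eq:explicit}
\begin{aligned}
 W&\ge\max_{\mathcal B}\|f\|+\|\dot y_r\|_\infty+c\bar\psi,\\
 \gamma&=\underline k\,\min_{\mathcal B}\ \min_{\|v\|=1}
 \langle v,gv\rangle .
\end{aligned}
\end{equation}

Identity~\eqref{eq:id} also governs the closed loop. It shows that $\|z\|$
cannot grow once it is large, and this one fact bounds both the input and
the error.

\begin{cor}\label{cor}
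Let Assumption~\ref{ass} and~\eqref{eq:data} hold. Let
$\mu:\intC\to\R^m$ be measurable in $t$ and continuous in $y$, with
$\mu(t,y)\in\mathcal U(t,y)$ everywhere.\footnote{In~\cite{Lanza25}, $\mu$
is defined outside $\intC$ as well. Those values play no role: the bound
in (ii), applied up to a first exit time, shows that no solution leaves
$\intC$.} Let $T(x^0)=(y^0,\eta^0)$ with $(0,y^0)\in\intC$. Then
\eqref{eq:sys} with $u=\mu(t,y)$ and $x(0)=x^0$ has a solution, each
solution has a maximal extension, and each maximal solution is global.
Along every maximal solution,
\begin{itemize}
\item[(i)] $u$ is bounded;
\item[(ii)] $b(t,y(t))\ge\frac12(1-\varepsilon^2)\psi(t)^2$ for all
$t\ge0$, with a constant $\varepsilon\in(0,1)$.
\end{itemize}
\end{cor}
\begin{proof}
The closed-loop vector field is defined on the relatively open set
$\{(t,x)\mid(t,H(x))\in\intC\}$. It is measurable in $t$, continuous in
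$x$ and bounded on compact subsets. By Carath\'eodory's
theorem~\cite[Sec.~I.5]{Hale80}, such a field has a local solution through
each point of its domain, and each solution has a maximal extension.

Let $x$ be a solution on $[0,\omega)$. Its output satisfies
$\|y\|\le\bar\psi+\|y_r\|_\infty$. Extend $y$ by zero beyond $\omega$ and
apply Assumption~\ref{ass}c) with
$c_0=\|\eta^0\|+\bar\psi+\|y_r\|_\infty$. This gives $\|\eta\|\le\bar q$
on $[0,\omega)$. Hence \eqref{eq:const} and~\eqref{eq:id} hold along $x$,
with $W,\gamma$ belonging to this $\bar q$.

Put $Q:=\langle z,w+gu\rangle$, so that $\dot b/b=2\sigma+Q$. Since
$\dot e=\sigma e+w+gu$, differentiating $z=-e/b$ gives, almost everywhere,
\begin{align*}
 \dot z&=-\frac{\dot e}{b}-\frac{\dot b}{b}\,z
        =-\frac{w+gu}{b}-(\sigma+Q)z,\\
 \langle z,\dot z\rangle&=-\frac Qb-(\sigma+Q)\|z\|^2 .
\end{align*}
Let $R$ be the positive root of $\gamma R^2-WR=c$. Where $\|z\|\ge R$, we
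have $Q\ge\gamma\|z\|^2-W\|z\|\ge c\ge|\sigma|$ and therefore
$\langle z,\dot z\rangle\le0$. Thus the locally absolutely continuous
function $(\max\{\|z\|^2-R^2,0\})^2$ is nonincreasing, and
\begin{equation}\label{eq:Z}
 \|z(t)\|\le Z:=\max\{\|z(0)\|,R\}\quad\text{on }[0,\omega).
\end{equation}
It follows that $\|u\|\le\bar kZ$ and
\[
 \psi^2=2b+b\,\|e\|\,\|z\|\le(2+\bar\psi Z)\,b .
\]
These are (i) and (ii) on $[0,\omega)$, with
$\varepsilon^2=\bar\psi Z/(2+\bar\psi Z)$.

Finally, suppose that $\omega<\infty$. As $x=T^{-1}(y,\eta)$ and $u$ are
bounded, so is $\dot x$, and $x$ has a limit at $\omega$. By (ii) and
$\psi(\omega)>0$, the barrier is positive at this limit. The solution can
therefore be continued, so it is not maximal.
\end{proof}

\section{Discussion}
We compare the proof of Theorem~\ref{thm} with the earlier one
(Section~\ref{sec:tangent}), identify the known ideas that it uses
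(Section~\ref{sec:damping}), and comment on shrinking funnels
(Section~\ref{sec:shrink}).

\subsection{Comparison with the tangent argument}\label{sec:tangent}
The proof in~\cite{Lanza25} begins by replacing the drift terms
in~\eqref{eq:chain} with a constant $-M_0$. The barrier condition asks for
a multiple of $b$, so a factor $b$ has to be recovered afterwards. To this
end the control term is rewritten using $\|e\|^2=\psi^2-2b$, and $\psi$ is
replaced by its infimum. The result is
\[
 \dot b\ge\frac ab-M,\qquad a=\gamma(\inf\psi)^2,\quad M=M_0+2\gamma .
\]
Convexity and a suitable tangent then give the slope $M^2/(4a)$.

The proof above never loses the factor $b$. Apart from $2\sigma b$, every
term of $\dot b$ contains $e=-bz$, so one can divide by $b$ before
estimating anything. The tangent inequality is itself a disguised
completion of a square. What we save is the passage through $a/b-M$, and
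with it the hypothesis $\inf\psi>0$.

The difference is visible in the constants. The slope $M^2/(4a)$ is at
least $\gamma/(\inf\psi)^2$, so it diverges as $\underline k\to\infty$ and
as $\inf\psi\to0$. With~\eqref{eq:explicit}, the slope $2c+W^2/(4\gamma)$
does not involve $\inf\psi$, and it decreases to $2c$ as
$\underline k\to\infty$. We do not claim that it is the smaller of the two
for all data.

\subsection{Nonlinear damping and logarithmic barriers}
\label{sec:damping}
The closest antecedent of our estimate is tunable input-to-state
safety~\cite{Alan22}. There, a term $(L_Gb)^\top/\epsilon(b)$ is added to a
nominal safe controller, and completing the square bounds the effect of an
input disturbance by a multiple of $\epsilon(b)$. The
feedback~\eqref{eq:U} is the analogue with $\epsilon(b)=b/k$, for which
this bound is linear in $b$. Here no nominal controller is available, so
the whole drift $w$ takes the place of the disturbance.

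The vector $w+gu$ is $\psi$ times the derivative of the normalized error
$e/\psi$. This variable is standard in funnel control and appears in the
proof of \cite[Cor.~1]{Lanza25}. Equivalently, \eqref{eq:id} computes the
derivative of $\ln(\psi^2/(2b))$, which is, up to a constant factor, the
time-varying barrier Lyapunov function of~\cite{Tee11}. Our contribution
is the observation that these tools prove Theorem~\ref{thm} directly.

\subsection{Shrinking funnels}\label{sec:shrink}
Condition~\eqref{eq:data} admits $\psi(t)=\exp(-ct)$. In the setting of
Corollary~\ref{cor}, the bound~\eqref{eq:Z} gives
$\|e\|=b\|z\|\le Z\psi^2/2$. For $c>0$ the error thus decays
exponentially. The input stays bounded, although the gain $k/b$ does not.
Asymptotic tracking by funnel control is known~\cite{LeeTrenn19,BIR21}; we
only note that the present proof covers it for the controls~\eqref{eq:U}
at no extra cost.

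\section{An example}
The slope in the proof of Theorem~\ref{thm} cannot be lowered as a
function of $c$, $W$ and $\gamma$. Given $c\ge0$ and $W,\gamma>0$,
consider the scalar plant
\[
 \dot y=-cy+W+u
\]
with $y_r=0$, $\psi(t)=\exp(-ct)$ and $\underline k=\gamma$. Then
$\sigma=-c$ and $w=W$, so \eqref{eq:const} holds with these constants. For
$u=\underline kz$, identity~\eqref{eq:id} reads
\[
 \dot b/b=-2c+Wz+\gamma z^2 .
\]
As $y$ ranges over $(-\psi,\psi)$, the variable $z=-2y/(\psi^2-y^2)$ takes
every real value. At $z=-W/(2\gamma)$ we obtain
$\dot b/b=-2c-W^2/(4\gamma)$, so the inclusion fails for every smaller
slope. For $c=0$ the funnel is constant, and the example belongs to the
class considered in~\cite{Lanza25}.

\section{Conclusion}
For the relative-degree-one systems of Assumption~\ref{ass}, the inclusion
of funnel feedbacks among the CBF-based controls reduces to one identity
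for $\dot b/b$ and the minimum of a quadratic polynomial. This proves
\cite[Thm.~1]{Lanza25} for all references and funnels
satisfying~\eqref{eq:data}, including funnels that shrink to zero. The
same identity gives the closed-loop guarantees. We have not examined
whether the closed-loop analysis for higher relative degree
in~\cite{Lanza26} can be shortened in a similar way.

\end{document}
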